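# Exact Markov equivalence; Chain graph models without the intersection property

Claude

*Autonomous unpublished manuscript*

## Abstract

Two chain graphs are Markov equivalent if the same distributions satisfy the local Markov condition for both. They are "almost Markov equivalent" if this is so among distributions with the intersection property. Frydenberg's theorem characterizes the second relation, and this paper characterizes the first. A graphical rule is given which derives exactly the independence facts entailed by the local Markov condition alone, and every chain graph is shown to have a distribution faithful to this rule. Two chain graphs are then shown to be Markov equivalent if and only if they have the same pattern, the same "loose" undirected edges, and the same "past" for each loose edge. The criterion is unchanged if all variables are binary. An algorithm learns these invariants from independence facts in polynomial time for graphs of fixed degree. Finally, the paper determines the chain graphs for which the local and global Markov conditions agree, and those which have a Markov equivalent undirected or directed acyclic graph.

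## 1 Introduction

Meek (1995) compares undirected graphs, directed acyclic graphs and the chain graphs of Lauritzen and Wermuth (1989). He defines the model of a graph by its local Markov condition. His results for two undirected graphs, or for two directed acyclic graphs, concern equality of these models. His results for chain graphs concern only *almost* Markov equivalence, that is, equality among distributions with the intersection property. This paper asks what becomes of the theory when the word "almost" is removed.

The answer changes already on four vertices. Let $\xi,\alpha,\beta$ be copies of one coin toss and let $\gamma$ be constant. This distribution satisfies the local Markov condition for $\xi\to\gamma\to\alpha-\beta$. It violates the condition for both $\xi-\gamma-\alpha-\beta$ and $\xi\to\gamma\to\alpha\to\beta$, although the three graphs have the same pattern.

Earlier work on chain graphs avoids this difficulty in one of two ways. Frydenberg (1990) and Studený and Bouckaert (1998) use the intersection property to pass from local to global statements. Andersson et al. (1997) allow all distributions but define the model by the global condition. Without intersection, the local condition is understood for directed acyclic graphs, where it entails the global one (Lauritzen et al. 1990). It is also understood for undirected graphs. There its statements mention every variable, so that the axiomatization of Geiger and Pearl (1993) applies, and Matúš (1992) found the graphs for which it entails the global condition. To my knowledge, neither the consequences of the local condition nor the resulting equivalence relation has been determined for chain graphs.

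Section 3 finds the consequences and Section 4 the equivalence relation. The constructions build on the familiar observation that intersection fails when two variables share a common part (see Fink 2011 for a full description). The results also bear on positive distributions, since they identify the facts which survive small violations of the local condition.

## 2 Notation and definitions

The notation mostly follows Meek (1995). Graphs being compared have the same vertex set $V$, and $n=|V|$. An undirected edge is a *line* and a directed edge is an *arrow*. An edge is identified with the set of its two ends. $G_A$ is the subgraph induced by $A$, and $G^u$ is the underlying undirected graph. Two sets of vertices *touch* if they intersect or some edge of $G$ joins them.

A *path* may follow lines in either direction and arrows forward. It is *directed* if it uses an arrow. A *chain graph* has no directed cycle. Its *components* are the maximal sets connected by lines, and $\tau(\alpha)$ is the component of $\alpha$. We write $\alpha<\beta$, and say that $\alpha$ *precedes* $\beta$, if there is a directed path from $\alpha$ to $\beta$. This strict partial order depends only on the components of $\alpha$ and $\beta$, so it will also be applied to lines and components. Put

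$$nd(\alpha)=\{\beta \mid \alpha\not<\beta\},\qquad bd(\alpha)=\{\beta\mid \beta\to\alpha \text{ or } \beta-\alpha\},\qquad \partial A=\Big(\bigcup_{\alpha\in A}bd(\alpha)\Big)\setminus A .$$

A set $W$ is *anterior* if $\partial W=\emptyset$, and $an(A)$ is the smallest anterior set containing $A$. Each $nd(\alpha)$ is anterior. Subscripts indicate the graph when necessary.

A *complex* (a minimal complex in Meek's terms) is an induced subgraph $\alpha\to\gamma_1-\cdots-\gamma_m\leftarrow\beta$ with $m\ge1$. Two graphs have the same *pattern* if they have the same adjacencies and complexes. The *moral graph* $G^m$ is obtained from $G^u$ by making $\partial\tau$ complete for every component $\tau$.

An *independence fact* has the form $A\perp\!\!\!\perp B\mid S$ with $A,B,S$ disjoint. The *local fact* at $\alpha$ is

$$\alpha\perp\!\!\!\perp nd(\alpha)\setminus(bd(\alpha)\cup\{\alpha\})\mid bd(\alpha).$$

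$Markov(G)$ is the class of distributions satisfying all the local facts. $Markov^+(G)$ consists of its members with the intersection property, under which $A\perp\!\!\!\perp B\mid S\cup C$ and $A\perp\!\!\!\perp C\mid S\cup B$ imply $A\perp\!\!\!\perp B\cup C\mid S$. Strictly positive distributions have this property. Graphs $G$ and $H$ are *Markov equivalent* if $Markov(G)=Markov(H)$, and *almost Markov equivalent* if $Markov^+(G)=Markov^+(H)$. The *semigraphoid axioms* (symmetry, decomposition, weak union and contraction) hold for every distribution.

**Definition 1 (Lauritzen's rule)** *$G\vdash A\perp\!\!\!\perp B\mid S$ means that $S$ separates $A$ from $B$ in $(G_{an(A\cup B\cup S)})^m$.*

If $W$ is anterior and $\alpha\in W\subseteq nd(\alpha)$, then the neighbors of $\alpha$ in $(G_W)^m$ are exactly the members of $bd(\alpha)$. In particular, Lauritzen's rule derives the local facts. We rely on the following known results.

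**Theorem 1 (Frydenberg 1990; Studený and Bouckaert 1998; Peña 2009)** *Let $G$ and $H$ be chain graphs.*

*(i) Every fact derived from $G$ by Lauritzen's rule holds throughout $Markov^+(G)$.*

*(ii) Some strictly positive distribution of binary variables satisfies these facts and no others.*

*(iii) $G$ and $H$ are almost Markov equivalent if and only if Lauritzen's rule derives the same facts from both, and this holds if and only if they have the same pattern.*

Given a directed acyclic graph and a total order in which parents come before children, the *ordered facts* state that each vertex is independent of its other predecessors given its parents.

**Theorem 2 (Verma and Pearl 1990; Lauritzen et al. 1990; Kenig 2023, Theorem 4.3)** *Let $D$ be a directed acyclic graph with $D\vdash A\perp\!\!\!\perp B\mid S$. This fact follows from the ordered facts by the semigraphoid axioms. For finite-valued variables, the conditional mutual information $I(A;B\mid S)$ is at most the sum of the conditional mutual informations of the ordered facts.*

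## 3 Consequences of the local Markov condition

The two ends of a line may share a common part. The local facts at these ends say nothing about that part, since each is conditional on the other end. The common part can therefore depend on other lines, and on vertices which precede the line at any distance. The next definitions record this.

Let $W$ be anterior. A *source* of $W$ is either a line contained in $W$, or a singleton $\{\xi\}$ such that $\xi$ precedes a line contained in $W$. A component in $W$ is *final* if it contains a line and precedes no line of $W$. Every source either is a line in a final component or precedes a final component. Distinct final components do not touch.

Given a fact $A\perp\!\!\!\perp B\mid S$, put $W=an(A\cup B\cup S)$ and $M=(G_W)^m$. The connected components of the graph $M-S$ will be called *pieces*. A set *reaches* a source if some piece meets the set and contains the source.

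**Definition 2 (The exact rule)** *$G\Vdash A\perp\!\!\!\perp B\mid S$ means that $G\vdash A\perp\!\!\!\perp B\mid S$ and at least one of $A$ and $B$ reaches no source of $W$.*

Let $K$ be the union of all sources of $W$. It is an anterior set. Let $Z$ be the union of the sources disjoint from $S$, and let $M^*$ be $M$ with $Z$ made complete. A source disjoint from $S$ lies within one piece. Hence the exact rule derives the fact if and only if $S$ separates $A$ from $B$ in $M^*$.

For a directed acyclic graph there are no sources and the two rules agree. For an undirected graph the exact rule requires that $S$ contain the boundary of every vertex of $A$, or of every vertex of $B$.

**Theorem 3 (Soundness)** *Let $G$ be a chain graph. If $G\Vdash A\perp\!\!\!\perp B\mid S$, then this fact follows from the local facts by the semigraphoid axioms. It therefore holds throughout $Markov(G)$.*

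Proof — Put $J=K\setminus(Z\cup S)$ and let $\alpha\in J$. Then $\{\alpha\}$ is not a source, so $\alpha$ precedes no vertex of $K$, and $\alpha$ lies on a line. Every line at $\alpha$ has its other end in $S$, and every parent of $\alpha$ is a singleton source. Thus $bd(\alpha)\subseteq K\setminus J$. A vertex of $W\setminus K$ lies on no line and also precedes no vertex of $K$.

Order $W$ by listing first $K\setminus J$, then $J$, and then $W\setminus K$ in an order extending $<$. Define a directed acyclic graph $D$ on $W$ as follows. A vertex of $K\setminus J$ has all its predecessors as parents. Any other vertex $\alpha$ has parent set $bd(\alpha)$. In the second case the predecessors of $\alpha$ include $bd(\alpha)$ and lie in $nd(\alpha)$. So each ordered fact of $D$ is trivial or follows from a local fact of $G$ by decomposition.

An edge of $D^m$ lies within $K\setminus J\subseteq Z\cup S$, or is an edge of $G_W$, or joins two parents of a vertex of $W\setminus K$. Hence $D^m-S$ is a subgraph of $M^*-S$. It follows that $D\vdash A\perp\!\!\!\perp B\mid S$, and Theorem 2 applies. □

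**Theorem 4 (Strong Completeness)** *For every chain graph $G$ there is a finite-valued $P\in Markov(G)$ whose independence facts are exactly those derived by the exact rule.*

Proof — Form a directed graph $\hat G$ whose nodes are the vertices of $G$, the lines of $G$, and one new node $\omega$. It has the arrows of $G$ and, for each line $e$, the arrows

$$\omega\to e,\qquad \xi\to e\ \ (\xi\in V,\ \xi<e),\qquad e\to\alpha\ \ (\alpha\in e).$$

List $\omega$ first and then the components in an order extending $<$, placing the lines of each component just before its vertices. All arrows point forward, so $\hat G$ is acyclic. By Theorem 1(ii) there are binary variables $U_v$, indexed by its nodes, which satisfy exactly the facts that Lauritzen's rule derives from $\hat G$.

For $A\subseteq V$, let $\hat A$ consist of $A$ and the lines which meet $A$. Let the variable at $\alpha$ be the tuple consisting of $U_\alpha$ and the $U_e$ with $\alpha\in e$. Let $P$ be the joint distribution of these tuples.

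*$P$ is in $Markov(G)$.* Fix $\alpha$ and put $R=nd(\alpha)\setminus\{\alpha\}$ and $Q=bd(\alpha)$. Every descendant of $\alpha$ in $\hat G$ is a vertex or line which $\alpha$ precedes in $G$. So $\hat R$ contains neither $\alpha$ nor any such descendant. Its subset $\hat Q$ contains all parents of $\alpha$ in $\hat G$, including the lines at $\alpha$. Thus $U_\alpha$ is independent of $U_{\hat R}$ given $U_{\hat Q}$, and the other coordinates of the variable at $\alpha$ are part of $U_{\hat Q}$. This gives the local fact at $\alpha$. By Theorem 3, every fact derived by the exact rule holds in $P$.

*No other fact holds.* Suppose that $M^*-S$ contains a path from $A$ to $B$. Let $\hat W$ be the anterior set of $A\cup B\cup\hat S$ in $\hat G$, and let $\hat M=(\hat G_{\hat W})^m$. We make four observations.

(a) $W\setminus K\subseteq\hat W$. Since $K$ is anterior, a path in $G$ from a vertex of $W\setminus K$ to $A\cup B\cup S$ stays outside $K$. It therefore consists of arrows.

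(b) The vertex of any singleton source is adjacent to $\omega$ in $\hat M$. Each final component meets $A\cup B\cup S$ or has a child in $W\setminus K$. By (a) it has a vertex in $\hat W$, and hence a line $e\in\hat W$. If $\xi$ precedes this component, then $\xi$ and $\omega$ are both parents of $e$.

(c) Every $\alpha\in Z\cap\hat W$ is connected to $\omega$ in $\hat M-\hat S$. If $\{\alpha\}$ is a source, use (b). Otherwise $\alpha$ lies on a line $e$ disjoint from $S$. Then $e\in\hat W\setminus\hat S$, and $\alpha,e,\omega$ is a path.

(d) Suppose that $\alpha\in\hat W\setminus Z$ and that $\{\alpha,\beta\}$ is an edge of $M-S$. Then it is an edge of $\hat M$, and in particular $\beta\in\hat W$. Indeed, it is not a line of $G$, because $\alpha\notin Z$. If $\beta\to\alpha$ the claim is clear. Otherwise $\alpha$ is a parent of a component $\sigma\subseteq W$, and $\beta$ is a member or a parent of $\sigma$. As $\{\alpha\}$ is not a source, $\sigma$ is a single vertex of $W\setminus K$, and the claim follows from (a).

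If the given path avoids $Z$, repeated use of (d) shows that it is a path in $\hat M-\hat S$. If it meets $Z$, apply (d) from each end up to the first vertex in $Z$, and then apply (c). In both cases $A$ and $B$ are connected in $\hat M-\hat S$. So $U_A$ and $U_B$ are dependent given $U_{\hat S}$, and $A\perp\!\!\!\perp B\mid S$ fails in $P$. □

Thus the semigraphoid axioms derive everything that the local condition entails. Moreover, $Markov(G)\subseteq Markov(H)$ if and only if the exact rule derives from $G$ the $n$ local facts of $H$. This can be checked in polynomial time.

The rule also has a meaning for positive distributions. For finite-valued $P$, let $\Delta_G(P)$ be the sum of the conditional mutual informations of the local facts. Kenig (2023) showed that inferences which use intersection need not be stable under small errors. The exact rule determines which consequences of the local condition are stable.

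**Theorem 5** *If $G\Vdash A\perp\!\!\!\perp B\mid S$, then $I(A;B\mid S)\le\Delta_G(P)$ for every finite-valued $P$. Otherwise there is a sequence of strictly positive distributions on one finite space along which $\Delta_G$ tends to zero and $I(A;B\mid S)$ has a positive limit.*

Proof — For the first claim, apply Theorem 2 to the graph $D$ in the proof of Theorem 3, noting that decomposition does not increase conditional mutual information. For the second, mix the distribution of Theorem 4 with a vanishing multiple of the uniform distribution. On a finite space conditional mutual information is continuous. □

## 4 Markov equivalence of chain graphs

A *rival* of a line $e$ is a set which does not touch $e$ and is either

- a singleton $\{\xi\}$ with $\xi<e$, or
- a line $f$ such that neither $e<f$ nor $f<e$.

A line is *loose* if it has a rival and *tight* otherwise. The *past* of $e$ is

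$$past(e)=\partial e\cup\{\xi\mid\xi<e\}.$$

It consists of $\partial e$ and the vertices which are singleton rivals of $e$. In the graph $\xi\to\gamma\to\alpha-\beta$ of the introduction, the line is loose and its past is $\{\xi,\gamma\}$. The other two graphs of that example have no loose line.

**Theorem 6** *For chain graphs $G$ and $H$ the following are equivalent.*

*(i) $G$ and $H$ are Markov equivalent.*

*(ii) $Markov(G)$ and $Markov(H)$ contain the same distributions of binary variables.*

*(iii) $G$ and $H$ have the same pattern and the same loose lines, and $past_G(e)=past_H(e)$ for every loose line $e$.*

Equivalent graphs with loose lines need not have the same components. For example, $\alpha-\beta-\gamma-\delta-\epsilon$ and $\alpha-\beta\leftarrow\gamma\to\delta-\epsilon$ are Markov equivalent. In each, the loose lines are the two outer edges, and both have past $\{\gamma\}$.

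The proof uses three facts.

**Fact 1** *Let $W$ be anterior and let $e$ be a tight line which precedes no line of $W$. Then every source of $W$ touches $e$, and is either a line in $\tau(e)$ or a subset of $\partial\tau(e)$.*

Proof — A line of $W$ which does not precede $e$ must touch $e$, since it is not a rival. As neither line precedes the other, it lies in $\tau(e)$. Every other source therefore consists of vertices which precede $e$. Each such vertex touches $e$, since it is not a rival, and so is a parent of an end of $e$. □

For $T\subseteq V$, let $P_T$ be the binary distribution in which the variables in $T$ are copies of one fair coin and all other variables are constant. Say that $G$ *admits* $T$ if $P_T\in Markov(G)$.

**Fact 2** *$G$ admits $T$ if and only if every $\alpha\in T$ with $bd(\alpha)\cap T=\emptyset$ precedes all other members of $T$. In particular, $G$ admits $e\cup X$ whenever $X$ is a rival of the line $e$.*

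Proof — If $\alpha\notin T$, or if $bd(\alpha)$ meets $T$, then $\alpha$ is a function of its boundary and its local fact holds. In the remaining case the boundary is constant, so the local fact holds exactly when $nd(\alpha)\cap T=\{\alpha\}$. □

**Fact 3** *Assume (iii) of Theorem 6. If $e$ is loose and $\gamma<_Ge$, then either $\gamma<_He$ or a tight line of $H$ joins $\gamma$ to an end of $e$. The same holds with $G$ and $H$ exchanged.*

Proof — We have $\gamma\in past_H(e)$. If $\gamma\not<_He$, then a line of $H$ joins $\gamma$ to an end of $e$. This edge is an arrow in $G$, so it is not loose in $H$. □

**Proof of Theorem 6** — Clearly (i) implies (ii).

**(ii) implies (iii).** The distribution supplied for $G$ by Theorem 1(ii) lies in $Markov(G)$, and hence in $Markov^+(H)$. So every fact which Lauritzen's rule derives from $H$ is also derived from $G$. By symmetry and Theorem 1(iii), the patterns agree. The two graphs also admit the same sets.

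We first show that a line $e$ with rival $X$ in one graph, say $G$, is a line with rival $X$ in the other. By Fact 2, $H$ admits $e\cup X$.

Suppose $X=\{\xi\}$. Since $\xi$ does not touch $e$, it precedes both ends of $e$ in $H$. Then neither end precedes $\xi$, so by Fact 2 each end has the other in its boundary. Thus $e$ is a line of $H$ with rival $X$.

Suppose $X$ is a line. If $e$ were an arrow $\alpha\to\beta$ in $H$, then $\alpha$ would precede both ends of $X$ in $H$. As before, $X$ would be a line of $H$ with rival $\{\alpha\}$. The singleton case, with the graphs exchanged, would give $e<_GX$, which is false. So $e$ is a line of $H$, and by symmetry so is $X$. If one preceded the other in $H$, the singleton case would show that it does so in $G$. Thus $X$ is a rival of $e$ in $H$.

It remains to show that $\partial_Ge=\partial_He$ for a line $e$ with a rival $X$. Suppose that $\gamma\in\partial_He\setminus\partial_Ge$. Then $\alpha\to\gamma$ in $G$ for some $\alpha\in e$, while $e\not<_H\gamma$.

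If $\gamma$ is adjacent to some $\xi\in X$, then $\xi\to\gamma$ in $G$, because $e\not<_G\xi$. The complex $\alpha\to\gamma\leftarrow\xi$ also occurs in $H$, contradicting $e\not<_H\gamma$.

So $\gamma$ does not touch $X$. By Fact 2, $G$ admits $T=e\cup X\cup\{\gamma\}$, and hence so does $H$. No line of $H$ joins $\gamma$ to $e$, for such a line would have rival $X$ and so would be a line of $G$. Hence $bd_H(\gamma)\cap T=\emptyset$, and $\gamma<_HX$. If $X=\{\xi\}$, then Fact 2 also gives $\xi<_H\gamma$, which is impossible. If $X$ is a line, then $\{\gamma\}$ is a rival of $X$ in $H$, and hence in $G$. This gives $e<_G\gamma<_GX$, which is also impossible. By symmetry the two boundaries agree.

**(iii) implies (i).** By symmetry and Theorem 3, it suffices to derive each local fact of $H$ from $G$ by the exact rule. Fix $\alpha$ and put

$$N=nd_H(\alpha),\quad S=bd_H(\alpha),\quad B=N\setminus(S\cup\{\alpha\}),\quad W=an_G(N),\quad M=(G_W)^m .$$

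Sources, final components and $\partial$ refer to $G$ and $W$ unless $H$ is mentioned. Since the patterns agree, $S$ separates $\alpha$ from $B$ in $M$. Let $C$ be the piece containing $\alpha$. Then

$$C\cap N=\{\alpha\},\quad\text{so that}\quad \alpha<_H\xi\ \text{ for every }\xi\in C\setminus\{\alpha\}. \tag{1}$$

Suppose, for a contradiction, that $C$ contains a source $X$ and that a piece meeting $B$ contains a source $Y$. No vertex of $C$ is equal or adjacent in $M$ to a vertex of $Y$.

*(Case 1) Some final component $\tau$ contains a tight line.* By Fact 1, each source is a line in $\tau$ or a subset of $\partial\tau$. The set $\partial\tau$ is complete in $M$. If $X$ or $Y$ is a line in $\tau$, then it is loose by Fact 1, because it does not touch the other source.

Suppose first that $C$ misses $\partial\tau$. Then $X$ is a loose line in $\tau$. It is a line of $H$, and (1) gives $\alpha<_HX$. We cannot have $\alpha<_GX$, since $\{\alpha\}$ would then be a source and would lie in $\partial\tau$. By Fact 3, a tight line of $G$ joins $\alpha$ to an end of $X$. This line lies in $C\cap\tau$, and it touches $Y$ by Fact 1. This is a contradiction.

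Suppose next that $\xi\in C\cap\partial\tau$. Then $Y$ is a loose line in $\tau$. Since $\xi$ does not touch $Y$, Fact 3 gives $\xi<_HY$. By (1), $\alpha<_HY$.

We claim that $\beta<_HY$ for some $\beta\in B$. Otherwise $N'=an_H(Y)$ misses $B$, since the component of $Y$ in $H$ lies outside $N$. Every edge of $(H_{N\cup N'})^m$ belongs to $(H_N)^m$ or to $(H_{N'})^m$. An edge with an end in $B$ must belong to the former, so its other end is in $B\cup S$. Thus $H\vdash B\perp\!\!\!\perp Y\cup\{\alpha\}\mid S$. Lauritzen's rule derives the same fact from $G$, where the relevant anterior set is $an_G(N\cup Y)=W$. But $B$ reaches $Y$ in $M-S$. This proves the claim.

Apply Fact 3 to $\beta<_HY$. If $\beta<_GY$, then $\beta\in\partial\tau$, so $\beta$ is equal or adjacent to $\xi$ in $M$. Otherwise a tight line of $G$ joins $\beta$ to an end of $Y$. By Fact 1 this line touches $\xi$, and as $Y$ does not touch $\xi$, the vertex $\beta$ does. In both cases $\beta\in C$, contradicting (1).

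*(Case 2) All lines in final components are loose.* We first show that each such line $e$ is contained in $N$. If not, then $e$ misses $N$, because $e$ is a line of $H$. Take a shortest path $\gamma_0,\ldots,\gamma_k$ in $G$ from $e$ to $N$. It has no chord, since a chord would shorten it or close a directed cycle. None of its arrows points backward, so it contains no complex of $G$, and hence none of $H$.

In $H$ the last edge is $\gamma_{k-1}\leftarrow\gamma_k$, because $N$ is anterior in $H$. An earlier forward arrow in $H$ would produce a complex. Therefore $\gamma_k<_He$. By Fact 3, either $\gamma_k<_Ge$ or $\tau_G(e)$ contains a tight line. The first alternative gives a directed cycle and the second is excluded in this case. So $e\subseteq N$.

By (1), $X$ is not a line in a final component. Hence some $\xi\in X$ precedes in $G$ a final component $\tau$. Let $e$ be a line in $\tau$. Since $e\subseteq N$, (1) shows that $\xi\not<_He$. By Fact 3 a line of $H$ joins $\xi$ to $e$. So $\xi\in N$, that is, $\xi=\alpha$. The same use of Fact 3 shows the following.

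(2) If $f$ is a line in a final component and $\alpha<_Gf$, then a tight line $g_f$ of $H$ joins $\alpha$ to an end of $f$.

By Fact 1 applied in $H$, each $g_f$ touches every source of $N$ in $H$.

Let $f$ be a line in a final component other than $\tau$. It is a source of $N$ in $H$, so it touches $g_e$. It does not touch $e$, so it touches $\alpha$. Since $\alpha<_G\tau$ and the component of $f$ is final, the edge between $\alpha$ and $f$ must be an arrow out of $\alpha$ in $G$. Thus $\alpha$ precedes every final component in $G$. By (2), it touches every line in every final component.

Consequently $Y$ is not such a line, and some $\eta\in Y$ precedes in $G$ a line $f$ in a final component $\sigma$. We have $\alpha\in\partial\sigma$, and $\partial\sigma$ is complete in $M$, so $\eta\notin\partial\sigma$. Hence $\eta$ does not touch $f$, and Fact 3 gives $\eta<_Hf$. Now $\{\eta\}$ is a source of $N$ in $H$, so it touches $g_f\subseteq f\cup\{\alpha\}$. But $\eta$ touches neither $f$ nor $\alpha$. This contradiction completes the proof. □

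Markov equivalence is much finer than almost Markov equivalence. Start with $1\to2\to3$, and for each $3\le i<n$ choose either $i\to i+1$ or $i-(i+1)$. All $2^{n-3}$ resulting graphs have the same pattern. Every line has the rival $\{1\}$, so no two of the graphs are Markov equivalent.

The distinction is also visible among positive distributions. By Theorem 5, Markov equivalent graphs satisfy $\Delta_H\le n\Delta_G$ and $\Delta_G\le n\Delta_H$. For inequivalent graphs, one of the two quantities can tend to zero along strictly positive distributions while the other does not.

### 4.1 Learning the Markov equivalence class

Suppose that the facts true in $P$ are exactly those derived from $G$ by the exact rule. Theorem 4 shows that such a $P$ exists for every $G$. The failures of intersection in $P$ then reveal the loose lines.

Call $S\subseteq V\setminus e$ a *failure set* for an edge $e=\{\alpha,\beta\}$ if there is a vertex $\xi\notin S\cup e$ such that

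$$\xi\perp\!\!\!\perp\alpha\mid S\cup\{\beta\}\quad\text{and}\quad \xi\perp\!\!\!\perp\beta\mid S\cup\{\alpha\}$$

hold in $P$, while $\xi\perp\!\!\!\perp e\mid S$ does not.

**Fact 4** *An edge $e$ has a failure set if and only if it is a loose line. In that case $\partial e$ is a failure set and is contained in every failure set.*

Proof — Let $e$ have a rival $X$, and take $\xi\in X$ and $S=\partial e$. The first two facts follow from the local facts at $\alpha$ and $\beta$. The third fails in $P_{e\cup X}\in Markov(G)$, so it is not derivable and fails in $P$.

Conversely, let $S$ be a failure set. The three facts have the same $W$ and $M$. A shortest path in $M-S$ from $\xi$ to $e$ would contradict one of the first two. So $e$ and $\xi$ lie in different pieces $C$ and $C'$ of $M-S$. Since the third fact fails, both pieces contain sources.

Suppose that $C$ contains a source other than $e$. That source is reached from $\alpha$ after $\beta$ is deleted, or from $\beta$ after $\alpha$ is deleted. Neither deletion affects $C'$, so one of the first two facts fails. Hence $e$ is the only source in $C$.

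It follows that $e$ is a line, and that it precedes no line of $W$, since $\{\alpha\}$ is not a source. It does not touch the source in $C'$, so it is loose by Fact 1. Finally, a vertex of $\partial e\setminus S$ would give another source in $C$: a singleton if it is a parent, and a line otherwise. □

In the algorithm below, find-ug is the adjacency search of Meek (1995). It tries subsets of the current neighbors of a vertex as separating sets, in order of size, and stores a successful set in Sep. The orientation test is that of Ma et al. (2008); see also Studený (1996). ADJ(e) is the set of vertices outside e which are adjacent to an end of e.

```
Function find-exact(P:distribution);
   begin
      F = find-ug(complete graph, P, Sep)
      for each ordered pair A, B not adjacent in F do
         for each C in ADJ(A)\Sep(A,B) do
            if A is dependent on B given Sep(A,B) + {C}
            then orient A -> C in F
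      for each edge e of F do
         if some subset of ADJ(e) is a failure set for e
         then
            begin
               mark e as loose
               past(e) = the smallest such subset
               for each vertex X which does not touch e do
                  if X is dependent on e given every subset of ADJ(X)
                  then add X to past(e)
            end
      return(F, marks, past)
   end
```

**Theorem 7** *The algorithm find-exact returns a graph with the adjacencies and complexes of $G$, together with the loose lines of $G$ and their pasts. For fixed maximum degree $k$ it uses $O(n^{k+2})$ independence tests.*

Proof — Adjacent vertices are dependent given every set. Of two nonadjacent vertices, one does not precede the other, and its boundary makes them independent. So find-ug finds the adjacencies with $O(n^{k+2})$ tests.

Let $S=Sep(\alpha,\beta)$. Adding a vertex $\gamma\in bd(\alpha)$ to $S$ leaves $W$ and $M$ unchanged and can only shrink or split pieces. So the independence persists, and every arrow placed in $F$ is an arrow of $G$. If $\alpha\to\gamma-\cdots\leftarrow\beta$ is a complex, then $\alpha$ and $\beta$ are adjacent in $M$ whenever $\gamma$ is in the conditioning set. So $\gamma\notin S$, and $\alpha\to\gamma$ is placed in $F$. Thus each complex of $G$ is a complex of $F$. Conversely, the two arrows of a complex of $F$ are arrows of $G$, so some stretch of it is a complex of $G$. The arrows of that stretch are in $F$, so the stretch is the whole complex.

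Fact 4 shows that the loose lines and their boundaries are found. Let $e$ be loose and let $\xi$ not touch $e$. If $\xi\not<e$, then $bd(\xi)$ makes $\xi$ independent of $e$. If $\xi<e$, then every fact $\xi\perp\!\!\!\perp e\mid S$ fails in $P_{e\cup\{\xi\}}\in Markov(G)$, and hence in $P$. So the pasts are correct. The steps after find-ug use $O(k4^kn^2)$ tests. □

By Theorem 6, the output determines the Markov equivalence class of $G$.

### 4.2 Relating the three classes of graphs

The first result extends the theorem of Matúš (1992) from undirected graphs to chain graphs.

**Theorem 8** *Lauritzen's rule is sound for $Markov(G)$ if and only if the chain graph $G$ has no loose line.*

Proof — Let $e$ have a rival $X$. The set $an(e\cup X)$ contains no descendant of $e$, so $G\vdash e\perp\!\!\!\perp X\mid\partial e$. This fact fails in $P_{e\cup X}\in Markov(G)$.

Conversely, suppose that all lines are tight. Suppose also that $G\vdash A\perp\!\!\!\perp B\mid S$ while both $A$ and $B$ reach sources. These sources lie in different pieces. Let $\tau$ be a final component of $W$. The sources cannot both lie in the complete set $\partial\tau$. By Fact 1, one of them is a line in $\tau$ and touches the other, a contradiction. So the two rules agree, and Theorem 3 applies. □

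**Theorem 9** *A chain graph $G$ has a Markov equivalent directed acyclic graph if and only if it has no loose line and $(G_{\tau\cup\partial\tau})^m$ is chordal for every component $\tau$.*

Proof — Andersson et al. (1997) show that the chordality condition holds if and only if some directed acyclic graph has the pattern of $G$. A directed acyclic graph has no loose line, so the result follows from Theorem 6. □

**Theorem 10** *A chain graph $G$ has a Markov equivalent undirected graph if and only if (i) it has no complex, (ii) no line has a singleton rival, and (iii) any two edges which do not touch are both lines.*

Proof — The only candidate is $G^u$. A line $e$ of $G^u$ is loose exactly when some edge does not touch it, and its past is ADJ(e). Necessity now follows from Theorem 6.

Assume (i)–(iii). The patterns agree by (i). Two edges which do not touch are lines by (iii), and neither precedes the other by (ii). Together with (ii), this shows that $G$ and $G^u$ have the same loose lines. Let $e$ be one of them, with rival line $f$. By (ii), $past_G(e)=\partial_Ge$, so it remains to exclude an arrow $\alpha\to\gamma$ with $\alpha\in e$. By (iii) such an arrow touches $f$, so $\gamma$ is adjacent to some $\xi\in f$. Since $e\not<f$, this gives the complex $\alpha\to\gamma\leftarrow\xi$, contrary to (i). □

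A graph is *split* if its vertices can be partitioned into a clique and an independent set. Equivalently, it is chordal and every two of its edges touch (Földes and Hammer 1977). So an undirected graph has a Markov equivalent directed acyclic graph if and only if it is split. Removing "almost" from Theorem 8 of Meek (1995) thus replaces chordal graphs by split graphs. This special case can also be deduced from Matúš's theorem.

## 5 Final Remarks

This paper has given a sound and strongly complete rule for the local Markov condition of a chain graph, a characterization of Markov equivalence, and an algorithm for learning the equivalence class. Several questions remain.

- Frydenberg (1990) showed that each almost Markov equivalence class has a member containing the lines of all other members. Markov equivalence classes need not have one. The graphs $1-2-3-4\to5$ and $1\leftarrow2-3-4-5$ are Markov equivalent and have no loose lines, whereas the undirected path on five vertices has two. It would be useful to have another canonical member, and an efficient way to construct it from the output of find-exact.

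- Binary variables suffice in Theorem 6, but the variables in Theorem 4 carry one extra bit for each line at a vertex. Which facts does the local condition entail when the sizes of the state spaces are fixed?

- The same questions can be asked of the pairwise Markov condition, and of other interpretations of chain graphs.
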